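# Linear Programs Need $2^{n-o(n)}$ Inequalities to Rank and $3^{n-o(n)}$ to Rank with Ties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relevance labels can be generated by partitioning a graph of pairwise preferences into $K$ ordered classes. On $n$ vertices, dynamic programming finds the best ranking in about $2^n$ steps and the best partition in about $3^n$ steps, and each method yields a linear program of the same size. In this paper, we ask whether smaller programs exist. We consider exact linear programs whose constraints do not depend on the weights, and prove unconditionally that both bases are optimal. The linear ordering polytope has extension complexity $2^{n\pm o(n)}$. When the objective may assign a score to ties, the answer is $3^{n\pm o(n)}$ for every $K\ge3$, and $2^{n-o(n)}$ for $K=2$. The net agreement objective, which was proposed for generating labels from clicks, turns out to be exponentially easier. For every $K$ we optimize it with $O(2.872^n)$ arithmetic operations and with a linear program of that size. It still requires $(2-\varepsilon)^n$ inequalities once $K$ exceeds a constant depending on $\varepsilon$.

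**Categories and Subject Descriptors**

G.1.6 [**Optimization**]: Linear Programming; G.2.2 [**Discrete Math**]: Graph Algorithms

**General Terms**

Algorithms, Theory

**Keywords**

Ordered Partitions, Rank Aggregation, Extended Formulations

## 1. INTRODUCTION

Clicks, votes and editorial judgments all produce pairwise preferences, and these preferences often contradict one another. To use them, one looks for the ranking, or the assignment of labels such as Perfect, Good and Bad, that fits them best. Agrawal et al [1] formulate this task as the MAXIMUM-ORDERED-PARTITION problem. The vertices of a weighted directed graph receive one of $K$ ordered labels, and the objective is the *net agreement*, the weight of the forward edges less the weight of the backward edges. They show that the problem takes linear time for $K=2$ and is NP-hard for $K=n$. Zwicker [23] shows that it is NP-hard already for $K=3$.

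The standard exact methods are dynamic programming and linear programming. A dynamic program over subsets finds an optimal ranking in about $2^n$ steps [10, 15]. If vertices may share a label, the program adds a whole class at a time and takes about $3^n$ steps. Both programs can be written as network flow problems [4].

Existing results leave three questions open. First, is $2^n$ the right cost for ranking? The best lower bound we know for linear programs is about $1.22^n$ [12, 16]. Second, do ties really raise the cost to $3^n$? A labeling carries less information than a ranking, so one might expect it to be cheaper. Third, does the identity that makes net agreement easy for two labels help when there are more?

**Contributions:** The main contribution of this paper is the exact base of the exponent for linear programs that rank, with and without ties. The bounds concern exact programs whose constraints depend only on $n$ and $K$. They also apply to dynamic programs built from maxima and sums, and they need no complexity assumption.

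More concretely, we show that ranking needs $2^{n-o(n)}$ inequalities. If the objective may score ties, as in Kemeny's rule with ties and in bucket ordering, then $3^{n-o(n)}$ inequalities are needed for every $K\geq3$. The same proof gives $2^{n-o(n)}$ for two labels, and for the correlation polytope, where the best base we know of was $1.5$ [12].

For net agreement we break the $3^n$ bound. We place the labels on a circle and show that the two-label identity then gives a dynamic program with base $5/2^{4/5}<2.872$, for every $K$. We do not determine the exact base for net agreement when $2<K<n$. Table 1 summarizes the results.

**Table 1: Bounds on the base $c$ such that the smallest linear program has size $c^{n\pm o(n)}$. Entries in bold are proved in this paper**

| Objective | Labels | Lower bound | Upper bound |
|---|---|---|---|
| Ties may be scored | $K=2$ | **2** | 2 |
| Ties may be scored | $3\le K\le n$ | **3** | 3 |
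| Net agreement | $K=n$ (ranking) | **2** | 2 |
| Net agreement | $K_0(\varepsilon)\le K\le n$ | **2 − ε** | **2.872** |
| Net agreement | $3\le K\le n$ | **√2** | **2.872** |

## 2. RELATED WORK

The study of the size of linear programs begins with Yannakakis [22], whose method we recall in Section 3. Fiorini et al [7] proved the first exponential bound for the correlation polytope, and Kaibel and Weltge [12] gave a short proof of the bound $1.5^n$. Recent work obtains exponential bounds for semidefinite and approximate formulations as well [5]. Our concern is the exact base. Tight bases were known earlier in the weaker model of monotone circuits, for example for the permanent [11].

**Ranking with Ties:** Kemeny's rule [13] allows ties in the input and in the output. The bucket orders of Gionis et al [8] reward a tie when a preference is weak. Kenkre et al [14] count only forward edges, which for two labels is MAX DI-CUT. All of these objectives are linear functions on the polytope of Theorem 1.

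**Order Polytopes:** The work closest to ours is that of Davis-Stober et al [4], who construct flow formulations for linear orders and weak orders. Our results show that the bases of their constructions cannot be improved. Maksimenko [16] shows that the correlation polytope on $N$ variables is a face of the linear ordering polytope on $2N$ vertices. This doubling loses half of the exponent. We avoid it by embedding only a multipartite part of the correlation polytope, and proving that this part is almost as hard as the whole.

**Techniques:** Our valid inequalities are squares of linear forms, as in [7], and we count special entries of rectangles, as in [12]. The new step is to draw the coefficients from a large range and combine shattering with a subset-sum argument. The separation of heavy and light rows resembles the richness method [19]. Rao and Yehudayoff [20] study inner products on large rectangles by other means. The Appendix borrows the multiplication of replicated shares from secure computation [18]. The circular symmetry of ordering problems is well known [6], and the role of cycles in net agreement is analyzed in [23].

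**Limitations of the Model:** Our lower bounds do not apply to all algorithms. For instance, fast matrix multiplication solves MAX DI-CUT with small weights in time exponentially below $2^n$ [21].

## 3. LABELING AS LINEAR PROGRAMMING

In this section we define the polytopes and review the known formulations. We then develop the counting argument behind both lower bounds.

### 3.1 Prior Formulations

Let $|V|=n$ and $2\le K\le n$, and write $[K]=\{1,\dots,K\}$. A *labeling* is a map $L:V\to[K]$. Larger labels are better, and classes may be empty. For $u\ne v$ let $y_{uv}=1$ if $L(u)>L(v)$ and $y_{uv}=0$ otherwise. Put

$$s_{uv}=y_{uv}-y_{vu}=\operatorname{sign}(L(u)-L(v)),\qquad e_{uv}=1-y_{uv}-y_{vu}.$$

Thus $e_{uv}$ indicates a tie. The net agreement of $L$ on a weighted graph $G=(V,E)$ is $A_G(L)=\sum_{(u,v)\in E}w_{uv}s_{uv}$.

Let $\mathrm{ORD}(n,K)$ be the convex hull of the vectors $y$ of all labelings, and $\mathrm{NET}(n,K)$ the convex hull of the vectors $s$. A linear objective on ORD can score the three outcomes of each pair arbitrarily, up to a constant. The linear objectives on NET are exactly the net agreements.

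The polytope $\mathrm{ORD}(n,n)$ is the *weak order polytope*. The polytope $\mathrm{NET}(n,n)$ is the *linear ordering polytope*, because the vector $s$ of a labeling is the midpoint of two rankings that break its ties in opposite ways.

The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. Extra variables and equations are free. Passing to a face or to an affine image does not increase $\mathrm{xc}$.

A *pure dynamic program* for $Q$ is a circuit that computes $\max_{z\in Q}\langle z,w\rangle$ for all real $w$. Its inputs are linear forms $\langle c,w\rangle$, and each gate takes the maximum or the sum of two earlier values. The following is a form of the construction of Martin et al [17].

LEMMA 1. *If $Q$ has a pure dynamic program with $g$ gates, then $\mathrm{xc}(Q)=O(g)$.*

PROOF. Put a nonnegative variable on every wire. The demand of a gate or input is the total on the wires leaving it, and the output has demand 1. A sum gate places its demand on each incoming wire, and a maximum gate divides its demand between them. Map a solution to the demand-weighted sum $z$ of the input vectors $c$.

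Working down from the output shows that $\langle z,w\rangle$ is at most the value of the circuit. Equality holds when every maximum gate sends its demand to a larger input. So the image has the same support function as $Q$, and equals $Q$. $\square$

The best labeling of a set $S$ with labels in $[k]$ is found by trying all choices of the top class. There are $3^n$ pairs consisting of a set and a subset, so $\mathrm{xc}(\mathrm{ORD}(n,K))\le3^nn^{O(1)}$. For rankings the top class is one vertex, so $\mathrm{xc}(\mathrm{NET}(n,n))\le2^nn^{O(1)}$. Finally, $\mathrm{ORD}(n,2)$ has at most $2^n$ vertices, so its extension complexity is at most $2^n$.

### 3.2 A Counting Argument

We use the following theorem of Yannakakis [22]. Form a matrix by evaluating affine functions that are nonnegative on $Q$ at points of $Q$. Then its nonnegative rank is at most $\mathrm{xc}(Q)+1$. Hence its positive entries are covered by $\mathrm{xc}(Q)+1$ *rectangles*, that is, submatrices with no zero entry.

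Let $Q$ be the convex hull of points $\varphi(x)$, where $x$ ranges over a finite set $X$. Let $\{h_\alpha:\alpha\in\mathcal A\}$ be a finite family of maps from $X$ to a finite subset $\mathcal B$ of an abelian group. Fix a group element $\tau\neq0$ and a threshold $\theta$. We call a pair $(\alpha,\beta)\in\mathcal A\times\mathcal B$ a *row*. For $Z\subseteq X$, put

$$Y(\alpha,\beta)=\{x\in Z:h_\alpha(x)=\beta\}.$$

The row is *heavy for $Z$* if $|Y(\alpha,\beta)|>\theta$ and no $x\in Z$ has $h_\alpha(x)=\beta+\tau$. Intuitively, heavy rows should be rare, since a value that is hit very often should have a neighbor that is hit at least once.

LEMMA 2. *Suppose that*

1. *for every row there is an affine function, nonnegative on $Q$, that vanishes at $\varphi(x)$ exactly when $h_\alpha(x)=\beta+\tau$, and*
2. *every $Z\subseteq X$ has at most $|\mathcal A||\mathcal B|/|X|$ heavy rows.*

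*Then $\mathrm{xc}(Q)+1\ge |X|/(|\mathcal B|(\theta+1))$.*

PROOF. Evaluate these functions at the points $\varphi(x)$, and mark the entries with $h_\alpha(x)=\beta$. There are $|\mathcal A||X|$ marked entries, and all are positive because $\tau\ne0$.

Consider a rectangle with column set $Z$. None of its rows has an $x\in Z$ with $h_\alpha(x)=\beta+\tau$. So each of its rows is heavy for $Z$ or contains at most $\theta$ marked entries. A heavy row contains at most $|X|$. The rectangle therefore covers at most $|\mathcal A||\mathcal B|(\theta+1)$ marked entries. $\square$

Two facts let us count heavy rows. A set $Y\subseteq[q]^N$ *shatters* a set $U$ of coordinates *with the pair* $f\subseteq[q]$, $|f|=2$, if every element of $f^U$ is the restriction of a member of $Y$.

LEMMA 3. *For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that the following holds for $q\in\{2,3\}$ and large $N$. Every $Y\subseteq[q]^N$ with $|Y|>2^{\varepsilon N}$ shatters a set of at least $\delta N$ coordinates with some pair.*

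PROOF. Let $d$ be the size of the largest set shattered by $Y$ when each coordinate may use its own pair. The generalized Sauer lemma [9] states that $|Y|\le\sum_{k\le d}\binom Nk\binom q2^k$. For small enough $\delta$ this forces $d>3\delta N$. At least a third of these $d$ coordinates use the same pair. $\square$

LEMMA 4. *Let $P$ be a positive integer, $t=P!$ and $D=2Pt$. Suppose that an integer vector with entries in $[-P,P]$ has sum zero and at least $D$ nonzero entries. Then some of its entries sum to exactly $t$.*

PROOF. The positive entries sum to at least $D/2=Pt$. So for some $j\in[P]$ the entries equal to $j$ sum to at least $t$. Take $t/j$ of them. $\square$

## 4. THE COST OF COMPUTING LABELS

We first give the lower bounds, and then the faster algorithm for net agreement.

### 4.1 Problem Statement and Complexity

PROBLEM 1. *Determine $\mathrm{xc}(\mathrm{ORD}(n,K))$ and $\mathrm{xc}(\mathrm{NET}(n,K))$ up to a factor $2^{o(n)}$.*

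We begin with objectives that may score ties. The key observation is that three labels can be read as the three cube roots of unity. Ties supply the real part of a Hermitian form, and preferences supply its imaginary part.

THEOREM 1. *For every $\varepsilon\in(0,1)$ and all sufficiently large $n$,*

$$\mathrm{xc}(\mathrm{ORD}(n,2))\ge(2-\varepsilon)^n\quad\text{and}\quad\mathrm{xc}(\mathrm{ORD}(n,K))\ge(3-\varepsilon)^n\ \text{ for all } 3\le K\le n.$$

PROOF. Let $q=\min(K,3)$ and $N=n-q$, and let $\omega=\exp(2\pi\sqrt{-1}/q)$. For $x\in X=[q]^N$ put $z_u=\omega^{x_u}$. Let $Q_q(N)$ be the convex hull of the points

$$\varphi(x)=\big((z_u)_u,\ (z_u\bar z_v)_{u<v}\big),$$

regarded as real vectors.

*Reduction to $Q_q(N)$.* Set aside $q$ marker vertices $\mu_1,\dots,\mu_q$. Pass to the face of $\mathrm{ORD}(n,K)$ on which $y_{\mu_{k+1}\mu_k}=1$ for all $k<q$. On this face $\sum_ke_{u\mu_k}\le1$ for every other vertex $u$. Pass to the face on which all these inequalities are tight.

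In the remaining labelings each $u$ is tied with exactly one marker $\mu_{x_u}$, and every $x\in X$ occurs. Both $x_u=\sum_kk\,e_{u\mu_k}$ and $z_u=\sum_k\omega^ke_{u\mu_k}$ are affine in $y$. For $q=2$ we have $z_u\bar z_v=2e_{uv}-1$. For $q=3$, checking the five values of $x_u-x_v$ gives

$$2z_u\bar z_v=3e_{uv}-1+\sqrt{-3}\,\big(3s_{uv}-2(x_u-x_v)\big).$$

So $Q_q(N)$ is an affine image of a face of $\mathrm{ORD}(n,K)$. It suffices to prove, for every $\varepsilon>0$ and large $N$, that

$$\mathrm{xc}(Q_q(N))\ge q^N2^{-2\varepsilon N}.\tag{1}$$

*The rows.* Take $\delta$ from Lemma 3 and an integer $P$ with $P^\delta\ge7$. Take $t$ and $D$ from Lemma 4, and let $\theta=2^{\varepsilon N}$. For a pair $f=\{i,j\}\subseteq[q]$ with $i<j$, put $\zeta_f=\omega^j-\omega^i$. The number $\rho=|\zeta_f|^2$ is the same for all pairs.

An element $\alpha\in\mathcal A$ consists of a number $\alpha_{u,f}\in[P]$ for every coordinate $u$ and pair $f$. Define

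$$h_\alpha(x)=\sum_u\sum_f\alpha_{u,f}\,\bar\zeta_f\,z_u,\qquad\tau=\rho t.$$

These values lie in $\mathbb Z[\omega]$ and have modulus $O(PN)$. Hence the set $\mathcal B$ of possible values has size $O(P^2N^2)$. Since $|z_u|=1$, the function $|h_\alpha(x)-\beta-\tau|^2$ is affine in $\varphi(x)$. This verifies the first condition of Lemma 2.

*Counting heavy rows.* Fix $Z\subseteq X$. For each heavy row, choose a set $U$ with $|U|\ge\delta N$ that $Y(\alpha,\beta)$ shatters with some pair $f=\{i,j\}$, $i<j$. Call the numbers $\alpha_{u,f}$ with $u\in U$ *free*. The *signature* of the row consists of $U$, $f$, $\beta$, all entries of $\alpha$ that are not free, and the sum of the free entries.

We claim that two heavy rows $(\alpha,\beta)$ and $(\alpha',\beta)$ with the same signature differ in fewer than $D$ entries. Suppose not. The differences $d_u=\alpha'_{u,f}-\alpha_{u,f}$, for $u\in U$, sum to zero. By Lemma 4 there is $S\subseteq U$ with $\sum_{u\in S}d_u=t$. By shattering, some $x\in Y(\alpha,\beta)$ equals $j$ on $S$ and $i$ on $U\setminus S$. For this $x$,

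$$h_{\alpha'}(x)-h_\alpha(x)=\bar\zeta_f\Big(\omega^i\sum_{u\in U}d_u+\zeta_f\sum_{u\in S}d_u\Big)=\rho t.$$

So $x\in Z$ and $h_{\alpha'}(x)=\beta+\tau$. This contradicts the assumption that $(\alpha',\beta)$ is heavy, and proves the claim.

By the claim, at most $(NP)^D$ heavy rows share a signature. The number of signatures is at most $2^N\cdot3\cdot|\mathcal B|\cdot|\mathcal A|P^{-\delta N}\cdot NP$. So the number of heavy rows is at most

$$3(NP)^{D+1}(2/7)^N|\mathcal A||\mathcal B|.$$

For large $N$ this is below $3^{-N}|\mathcal A||\mathcal B|$, since $P$ and $D$ are constants. Lemma 2 now gives (1). $\square$

The polytope $Q_2(N)$ is affinely equivalent to the correlation polytope, the convex hull of the matrices $xx^T$ with $x\in\{0,1\}^N$. So (1) determines its base as well.

Net agreement gives no score to a tie, so the squares used above are not directly available. The next theorem shows that a large constant number of labels recovers the base 2. The proof is given in the Appendix.

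THEOREM 2. *For every $\varepsilon\in(0,1)$ there is $K_0$ such that, for all sufficiently large $n$ and all $K_0\le K\le n$,*

$$\mathrm{xc}(\mathrm{NET}(n,K))\ge(2-\varepsilon)^n.$$

*In particular, the linear ordering polytope has extension complexity $2^{n\pm o(n)}$.*

**Remark:** By Lemma 1, both theorems bound the size of pure dynamic programs. They also bound integer programs. A formulation with $g$ inequalities, $k$ binary variables and any number of continuous variables gives extension complexity at most $2^k(g+1)$ [3]. So a formulation of polynomial size needs $(1-o(1))n$ binary variables for linear orders, and $(\log_23-o(1))n$ for weak orders.

### 4.2 Algorithms

We now show that net agreement is exponentially easier than a general objective.

THEOREM 3. *Let $c=5/2^{4/5}<2.872$. For every $2\le K\le n$, the polytope $\mathrm{NET}(n,K)$ has a pure dynamic program of size $c^nn^{O(1)}$. Hence $\mathrm{xc}(\mathrm{NET}(n,K))\le c^nn^{O(1)}$. An optimal labeling for* MAXIMUM-ORDERED-PARTITION *can be found with $c^nn^{O(1)}$ arithmetic operations, for arbitrary weights.*

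The algorithm has two steps. It first solves subproblems on at most half of the vertices. It then joins two of these solutions, using the two-label identity for the remaining vertices.

#### 4.2.1 Placing the Labels on a Circle

Arrange the labels $1,\dots,K$ on a circle. An *arc* is a set of cyclically consecutive labels other than the whole set. It may be empty.

LEMMA 5. *(a) Let $I$ be an arc, and let $S$ be the set of vertices whose labels lie in $I$. If we relabel $S$ within $I$, the change in net agreement does not depend on the labels of $V\setminus S$.*

*(b) Suppose that the vertices of a set $R$ choose between two labels and all other labels are fixed. Then the net agreement is a constant plus a sum of terms, each depending on the label of one vertex of $R$.*

PROOF. (a) Let $i,i'\in I$ and $j\notin I$. Either $I$ or its complement is an ordinary interval. In the first case $\operatorname{sign}(i'-j)-\operatorname{sign}(i-j)$ is zero. In the second case it does not depend on $j$. This handles the edges between $S$ and $V\setminus S$. The edges inside $S$ do not involve the other labels, and the edges outside $S$ do not change.

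(b) This is the identity of [1]. Let $x_u$ indicate that $u\in R$ takes the larger label. Then $s_{uv}=x_u-x_v$ for $u,v\in R$. Every other edge has at most one endpoint in $R$. $\square$

For a nonempty arc $I$, let $\mathrm{first}(I)$ be its first label in cyclic order, and let $\mathrm{next}(I)$ be the label after its last one. Let $F[I,S]$ be the largest gain obtained by relabeling $S$ within $I$, starting with all of $S$ at $\mathrm{first}(I)$ and all other vertices outside $I$. By Lemma 5(a) this is well defined.

We set $F[\emptyset,\emptyset]=0$, and clearly $F[I,S]=0$ if $|I|=1$. Otherwise let $p$ be the last label of $I$. For $T\subseteq S$, let $L^T$ assign $\mathrm{first}(I)$ to $T$, $p$ to $S\setminus T$, and $\mathrm{next}(I)$ to $V\setminus S$. Trying all choices of the class of $p$ gives

$$F[I,S]=\max_{T\subseteq S}\big\{A_G(L^T)-A_G(L^S)+F[I\setminus\{p\},T]\big\}.\tag{2}$$

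#### 4.2.2 Finding a Cheap Split

A *split* consists of two disjoint arcs $I_1,I_2$ that miss a set $J$ of at most two labels, together with a partition $V=S_1\cup S_2\cup R$. We require

$$|S_1|,|S_2|\le n/2\qquad\text{and}\qquad\min(|S_1|,|S_2|,|R|)\le n/5.$$

A labeling *fits* the split if it maps $S_1$ into $I_1$, $S_2$ into $I_2$, and $R$ into $J$. A part must be empty when its set of labels is empty.

LEMMA 6. *Every labeling fits some split.*

PROOF. Draw the classes in order on a circle of circumference $n$, each as a closed segment whose length is its size. Call the endpoints of the segments *boundaries*. Three cases are immediate.

1. If two boundaries are antipodal, cut at both and take $J=\emptyset$.
2. If a class has size at least $n/2$, let $J$ consist of its label, let $I_1$ contain all other labels, and take $I_2=\emptyset$.
3. If the antipode of a boundary lies in a class of size at most $n/5$, let $J$ consist of the label of that class. The boundary divides the other classes into two arcs, each within a half circle.

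Suppose that none of these cases occurs. Call a class *big* if its size exceeds $n/5$. Then every class is shorter than $n/2$, and the antipode of every boundary lies in the interior of a big class.

Call two classes *opposite* if a point of one is antipodal to a point of the other. Removing two opposite classes leaves two *gaps*, each of length at most $n/2$. It suffices to find opposite classes with a gap of length at most $n/5$, for then their labels can serve as $J$.

Take a big class $B$, and let $B'$ be the big class containing the antipode of one endpoint of $B$. These classes are distinct and opposite. We may assume that both gaps are longer than $n/5$. Each gap is then shorter than $2n/5$.

Suppose that an endpoint of $B$ or $B'$ has its antipode in a third class $B''$. This class is big and lies in one of the two gaps, say $\Gamma$. It is opposite to $B$ or to $B'$, and one gap of this new pair lies in $\Gamma\setminus B''$. That gap is shorter than $2n/5-n/5$, as required.

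Otherwise both endpoints of $B$ have their antipodes in the interior of $B'$, and conversely. Both classes are shorter than a half circle, so $|B|<|B'|$ and $|B'|<|B|$. This is impossible. $\square$

#### 4.2.3 Finding the Optimal Partition

For a split, let $M$ be the best net agreement when $S_1$ is placed at $\mathrm{first}(I_1)$, $S_2$ is placed at $\mathrm{first}(I_2)$, and $R$ is labeled within $J$. By Lemma 5(b), $M$ is a linear form in the weights plus at most $n$ maxima of two linear forms. By Lemma 5(a), applied to each arc in turn, the best labeling that fits the split has value

$$M+F[I_1,S_1]+F[I_2,S_2].\tag{3}$$

**Algorithm 1** The algorithm for maximizing net agreement

```
Input:  A weighted directed graph G and the number of labels K.
Output: The maximum net agreement.
1: for all arcs I, in order of increasing length, do
2:    for all sets S with |S| ≤ n/2 do
3:       compute F[I,S] from the base cases or Equation 2
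4:    end for
5: end for
6: return the maximum of Expression 3 over all splits
```

PROOF OF THEOREM 3. Algorithm 1 is correct by Lemma 6, and it uses only maxima and sums of linear forms. For each of the $O(K^2)$ arcs, the table examines $\sum_{k\le n/2}\binom nk2^k\le2^{3n/2}<c^n$ pairs $(S,T)$. For each choice of $I_1$ and $I_2$, the number of splits is at most

$$3\sum_{k\le n/5}\binom nk2^{n-k}\le3\cdot2^{n/5}\sum_{k=0}^n\binom nk2^{n-2k}=3\cdot2^{n/5}(5/2)^n=3c^n.$$

Lemma 1 gives the linear program. An optimal labeling is recovered by following the maximizing choices. $\square$

## 5. SUMMARY AND FUTURE WORK

We determined the base of the exponent for exact linear programs, and for pure dynamic programs, that aggregate pairwise preferences. The base is 2 for rankings. It is 3 for three or more labels when ties may be scored. Net agreement has base below 2.872 for every number of labels, so the advantage that it enjoys for two labels persists in a weaker form.

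Several questions remain. For net agreement with many labels, we have only placed the base between $2-\varepsilon$ and $2.872$. For the five labels used in web search our lower bound is $\sqrt2$. In particular, we do not know whether labeling by net agreement is exponentially harder than ranking. Another question is the exact base for semidefinite programs. The squares used in Theorem 1 are easy for such programs, so different inequalities will be needed.

## APPENDIX

## A. PROOF OF THEOREM 2

For an undirected graph $H$ on $N$ vertices, let $\mathrm{COR}(H)$ be the convex hull of the points

$$\varphi(x)=\big((x_u)_u,\ (x_ux_v)_{uv\in E(H)}\big),\qquad x\in\{0,1\}^N.$$

These polytopes are studied in [2]. We first embed $\mathrm{COR}(H)$ using few extra vertices. We then find graphs of bounded chromatic number for which it is hard.

LEMMA 7. *Suppose that $H$ has a proper coloring with $\chi\ge2$ colors, $K\ge4\chi+1$ and $n\ge N+2\chi+1$. Then $\mathrm{COR}(H)$ is an affine image of a face of $\mathrm{NET}(n,K)$.*

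PROOF. Use the vertices of $H$ and markers $\mu_0,\dots,\mu_{2\chi}$, and ignore any other vertices. Pass to the face on which $s_{\mu_k\mu_{k-1}}=1$ for all $k\geq1$. The labels of the markers are then strictly increasing. For a vertex $u$ of color $k\in[\chi]$, the inequalities

$$s_{u\mu_{k-1}}\le1,\qquad s_{u\mu_{\chi+k}}\ge-1,\qquad s_{u\mu_k}\ge s_{u\mu_{\chi+k-1}}$$

are valid on this face. Pass to the face on which all of them are tight.

Since $k<\chi+k-1$, the two sides of the last inequality cannot both be zero. So $x_u=(1+s_{u\mu_k})/2$ is 0 or 1. If $x_u=0$, then $u$ lies strictly between $\mu_{k-1}$ and $\mu_k$. If $x_u=1$, it lies strictly between $\mu_{\chi+k-1}$ and $\mu_{\chi+k}$. Every $x\in\{0,1\}^N$ is realized with $4\chi+1$ labels.

If $u$ has a smaller color than $v$, the two are never tied, and $u$ is above $v$ exactly when $x_u=1$ and $x_v=0$. Hence $s_{uv}=2x_u(1-x_v)-1$, and $x_ux_v$ is affine in $s$. $\square$

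LEMMA 8. *For every $\varepsilon>0$ there is $\chi\ge2$ such that, for large $m$, the complete $\chi$-partite graph $H$ with parts of size $m$ satisfies $\mathrm{xc}(\mathrm{COR}(H))\ge2^{(1-3\varepsilon)N}$, where $N=m\chi$.*

PROOF. We choose constants in the following order. Take $\delta$ from Lemma 3, and let $r=\lceil2/\delta\rceil$. Take an integer $P$ with $P^{\delta/(2r)}\ge8$, and take $t$ and $D$ from Lemma 4. Finally, take an integer $b$ so large that

$$(2bP+1)^{r^2}\le2^{\varepsilon rb}\qquad\text{and}\qquad2(bP+1)^{D+2}\le2^{rb}.\tag{4}$$

Let $\chi=rb$ and $\theta=2^{\varepsilon N}$. Name the vertices by triples $(a,j,k)\in[m]\times[r]\times[b]$, where $(j,k)$ is the color. We call $a$ the *block* of the vertex and $j$ its *group*. The $b$ vertices with given $a$ and $j$ form a *cell* $C_{a,j}$. Two vertices are adjacent whenever they lie in the same block or in different groups.

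*The rows.* We cannot square a linear form in all the variables, because products within a color are missing. Instead we write the form as a sum of shares, and keep a copy of each share in two groups.

An element $\alpha\in\mathcal A$ consists of a number $\alpha_{u,j'}\in[P]$ for every vertex $u$ and every group $j'$ other than its own. For $j\ne j'$ put

$$\gamma_{a,j,j'}(x)=\sum_{u\in C_{a,j}}\alpha_{u,j'}x_u.$$

Let $\sigma$ range over the triples $(a,j,j')$ with $j<j'$. The integer vector $h_\alpha(x)$ has a leading coordinate $\sum_\sigma\gamma_{a,j,j'}(x)$, followed by the coordinate $\gamma_{a,j,j'}(x)-\gamma_{a,j',j}(x)$ for each $\sigma$. Let $\tau=(t,0,\dots,0)$. By (4), the set $\mathcal B$ of possible values satisfies

$$|\mathcal B|\le(rNP+1)(2bP+1)^{mr^2}\le(rNP+1)2^{\varepsilon N}.$$

Fix a row, with $\beta=(\beta_0,(\beta_\sigma)_\sigma)$. Put $p_\sigma=\gamma_{a,j,j'}$ and $p'_\sigma=\gamma_{a,j',j}+\beta_\sigma$. Then $h_\alpha(x)=\beta+\tau$ exactly when $p_\sigma=p'_\sigma$ for all $\sigma$ and $\sum_\sigma p_\sigma=\beta_0+t$.

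Expand $(\sum_\sigma p_\sigma-\beta_0-t)^2$. In each product $p_\sigma p_\nu$ whose factors use the same group, replace $p_\nu$ by $p'_\nu$, which uses a different group. The resulting function $f_0$ is affine in $\varphi(x)$. It equals the original square whenever $p_\sigma=p'_\sigma$ for all $\sigma$.

The function $f_1=\sum_\sigma(p_\sigma-p'_\sigma)^2$ is also affine in $\varphi(x)$, since each of its terms involves one block and $x_u^2=x_u$. It takes nonnegative integer values. For $\lambda>\max_x|f_0|$, the function $f_0+\lambda f_1$ is therefore nonnegative, and vanishes exactly when $h_\alpha(x)=\beta+\tau$. This verifies the first condition of Lemma 2.

*Counting heavy rows.* Fix $Z\subseteq\{0,1\}^N$. For each heavy row, choose a set $U$ with $|U|\ge\delta N$ that is shattered by $Y(\alpha,\beta)$. Let $k_a$ be the second largest of the numbers $|U\cap C_{a,j}|$, $j\in[r]$. Block $a$ contains at most $b+rk_a$ elements of $U$. Since $mb=N/r\le\delta N/2$, we get

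$$\kappa:=\sum_ak_a\ge\frac{\delta N}{2r}.$$

By a fixed rule depending only on $U$, choose in each block two distinct groups $j,j'$ and sets $U_a\subseteq U\cap C_{a,j}$ and $U'_a\subseteq U\cap C_{a,j'}$ of size $k_a$. The block has two *free lists*, namely $(\alpha_{u,j'})_{u\in U_a}$ and $(\alpha_{u,j})_{u\in U'_a}$. The *signature* of the row consists of $U$, $\beta$, all entries of $\alpha$ outside the free lists, and the sums of the $2m$ free lists.

Let $(\alpha,\beta)$ and $(\alpha',\beta)$ be heavy rows with the same signature. We claim that in every block, one of the two free lists differs between them in fewer than $D$ entries.

Suppose that this fails in block $a$. By Lemma 4 there are sets $S\subseteq U_a$ and $S'\subseteq U'_a$ on each of which the differences $\alpha'-\alpha$ in the corresponding list sum to $t$. Choose $x\in Y(\alpha,\beta)$ that equals 1 on $S\cup S'$ and 0 on the rest of $U$. Replacing $\alpha$ by $\alpha'$ raises both $\gamma_{a,j,j'}(x)$ and $\gamma_{a,j',j}(x)$ by $t$, and changes no other share. So $h_{\alpha'}(x)=\beta+\tau$. This contradicts the assumption that $(\alpha',\beta)$ is heavy, and proves the claim.

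Now fix one heavy row with a given signature. Any other is described by naming, in each block, the list that nearly agrees, the changes to that list, and the whole of the other list. So at most $(2(bP)^D)^mP^\kappa$ heavy rows share the signature. For a given $U$ there are at most $|\mathcal B|\cdot|\mathcal A|P^{-2\kappa}(bP+1)^{2m}$ signatures. Summing over $U$ and using (4), the number of heavy rows is at most

$$2^N\big(2(bP+1)^{D+2}\big)^mP^{-\delta N/(2r)}|\mathcal A||\mathcal B|\le2^N2^N8^{-N}|\mathcal A||\mathcal B|=2^{-N}|\mathcal A||\mathcal B|.$$

Lemma 2 gives

$$\mathrm{xc}(\mathrm{COR}(H))+1\ge\frac{2^N}{(rNP+1)\,2^{\varepsilon N}\,(2^{\varepsilon N}+1)},$$

which proves the lemma for large $m$. $\square$

To prove Theorem 2, take $\chi$ from Lemma 8, and let $K_0=4\chi+1$ and $m=\lfloor(n-2\chi-1)/\chi\rfloor$. Then $N\ge n-3\chi-1$. For large $n$ and all $K_0\le K\le n$, Lemmas 7 and 8 give

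$$\mathrm{xc}(\mathrm{NET}(n,K))\ge2^{(1-3\varepsilon)(n-3\chi-1)}.$$

Since $\varepsilon$ is arbitrary, the lower bound follows. The matching upper bound for $K=n$ was given in Section 3.1. $\square$

**Remark:** The last row of Table 1 states that $\mathrm{xc}(\mathrm{NET}(n,K))\ge2^{n/2-o(n)}$ for every $K\ge3$. By Theorem 2 it is enough to prove this for constant $K$.

Pass to the face on which $K$ markers are strictly increasing, so that $\mu_k$ has label $k$. For any other vertex $u$, let $c_k$ indicate that $L(u)>k$. Then $c_0=1$ and $s_{u\mu_k}=c_k+c_{k-1}-1$. So the indicator of each label of $u$ is affine in $s$, and restricting the labels of $u$ defines a face.

Take $N=\lfloor(n-K)/2\rfloor$ pairs of vertices $u,u'$. Restrict $u$ to the labels $\{1,2\}$ and $u'$ to $\{2,3\}$, and let $x_u$ and $x'_u$ indicate the label 2. Then $s_{u'v}=1-x'_ux_v$ for all $u$ and $v$. The valid inequalities $x_u+x'_u-2x'_ux_u\ge0$ are all tight exactly when $x=x'$. The resulting face maps onto the correlation polytope on $N$ variables, and (1) gives the bound.
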